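# Projections close the gap between necessary and attainable second-order optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constraint qualifications under which algorithms are known to reach second-order stationary points are stronger than those needed at a local minimizer. We show that this gap disappears when one can project onto the feasible set and the objective has a Lipschitz gradient. In this setting we give a deterministic method, based on projections and semidefinite programs, whose limit points satisfy the weak second-order condition under every constraint qualification that makes this condition necessary. We assume no error bound, rank condition or boundedness of multipliers. When no constraint qualification holds, the violation at a limit point is at most the worst violation possible at a local minimizer, times a factor that is linear in the dimension up to a logarithm. The same results hold on the critical cone, at a cost exponential in the number of weakly active constraints. Without projections the gap remains: leaving a saddle point is NP-hard even when Abadie's condition and a second-order constraint qualification hold at every feasible point.

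**Keywords:** Global convergence, Second-order optimality conditions, Constraint qualifications, Projection methods, Computational complexity

## 1 Introduction

This paper asks whether an algorithm can guarantee second-order stationarity of its limit points under exactly the assumptions that guarantee it at local minimizers. The usual target is the Weak Second-order Optimality Condition (WSOC): for one Lagrange multiplier, the Hessian of the Lagrangian is positive semidefinite on the critical subspace. The strong condition (SSOC) uses the critical cone instead.

Haeser [10] pointed out two gaps between theory and algorithms. First, convergence to a WSOC point is proved only under special constraint qualifications. He showed that the sequential condition AKKT2 of [2], on which most such proofs rest, loses second-order information when the rank of the active gradients is not constant, and he asked for an algorithm that avoids this loss. Second, the standard algorithms do not guarantee SSOC (see also [8]).

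Much is known about local minimizers. WSOC is necessary under the Mangasarian-Fromovitz condition when the rank is constant [3] or increases by at most one [15], and the weakest constraint qualifications for WSOC and SSOC are characterized in [11]. On the algorithmic side, AKKT2 has been refined in [9, 14]. The recent paper [1] illustrates what remains open: it extends the necessity of WSOC under a rank increase of one, while its convergence theorem needs a separate condition of constant rank type.

At first order, the gap can be closed if projections onto the feasible set are available. Limit points of the projected gradient method are then Bouligand stationary [18], hence Karush-Kuhn-Tucker (KKT) points under any constraint qualification. The direct second-order analogue is intractable, since detecting a feasible direction of negative curvature is NP-hard even on sets with trivial projections [16]. Methods that do find such directions, such as [5, 17], treat special classes of constraints.

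We prove that projections nevertheless suffice for the single-multiplier conditions, provided that the objective has a Lipschitz gradient with a known constant. Our method reaches WSOC under every constraint qualification for WSOC, and a variant reaches SSOC under every constraint qualification for SSOC. These results are the limiting case of an estimate that needs no constraint qualification at all. The work needed to leave a saddle point is polynomial in the size of the problem, the logarithm of a condition number and the inverse of a measure of the depth of the saddle. For SSOC there is a further factor exponential in the number of weakly active constraints. We also prove that, unless P = NP, no algorithm has such a guarantee without projections.

The main idea is that a constraint qualification is a statement about all objective functions. We may therefore add to the objective a growing quadratic penalty on the distance to a line, and test whether WSOC still fails. These tests are convex problems, and they steer the line towards a direction of descent. This resembles the reduction of search to decision in complexity theory. Exactness of a semidefinite relaxation for all objectives is also the theme of the theory of rank-one generated cones [4], although we do not use that theory.

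Section 2 fixes the optimality conditions and defines how their violation is measured. The method and its analysis are in Section 3. Section 4 examines the role of the projections, and Section 5 concludes.

## 2 Second-order optimality conditions

We study the problem

\[
\text{Minimize } f(x) \quad \text{subject to} \quad c_i(x)=0\ (i\in E),\qquad c_i(x)\le 0\ (i\notin E),
\]

where \(f:\mathbb R^n\to\mathbb R\) and \(c:\mathbb R^n\to\mathbb R^q\) are of class \(C^2\) and \(E\subseteq\{1,\dots,q\}\). The feasible set \(\Omega\) is assumed nonempty. We write \(L(x,\lambda)=f(x)+\lambda^Tc(x)\), \(J(x)\) for the Jacobian of \(c\), and \(J_I(x)\) for its rows indexed by \(I\). Norms are Euclidean or spectral, \(\mathrm{Id}\) is the identity matrix, and \(Q[d]=d^TQd\).

For a set \(A\) of inequality indices, let \(\Pi(A)\) consist of the \(\lambda\in\mathbb R^q\) with \(\lambda_i\ge0\) for \(i\in A\) and \(\lambda_i=0\) for \(i\notin E\cup A\). Fix \(x^*\in\Omega\), let \(A\) be its set of active inequalities, and put

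\[
\Lambda=\{\lambda\in\Pi(A)\mid \nabla L(x^*,\lambda)=0\},\qquad H_\lambda=\nabla^2L(x^*,\lambda).
\]

Thus \(x^*\) is a KKT point when \(\Lambda\ne\emptyset\). The critical subspace and the critical cone are

\[
S=\ker J_{E\cup A}(x^*),\qquad C=\{d\mid \nabla f(x^*)^Td=0,\ J_E(x^*)d=0,\ J_A(x^*)d\le0\}.
\]

We treat two cases together: \(K=S\) in the *weak case* and \(K=C\) in the *strong case*. WSOC, respectively SSOC, holds if some \(\lambda\in\Lambda\) satisfies \(H_\lambda[d]\ge0\) for all \(d\in K\).

At a KKT point, let \(I=\emptyset\) in the weak case. In the strong case, let \(I\) be the set of weakly active constraints, namely those \(i\in A\) with \(\lambda_i=0\) for all \(\lambda\in\Lambda\). In both cases

\[
K=\{d\in U\mid J_I(x^*)d\le0\}=C\cap U,\qquad\text{where } U=\ker J_{E\cup(A\setminus I)}(x^*).
\]

**Definition 1.** The constraints are *qualified* at \(x^*\) if WSOC (in the strong case, SSOC) holds for every \(C^2\) objective that has a local minimizer over \(\Omega\) at \(x^*\).

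By definition, every constraint qualification for the respective condition implies this property. We also need a quantitative version.

**Definition 2.** The *violation* of \(f\) at \(x^*\) is

\[
\tau(f)=\inf_{\lambda\in\Lambda}\ \max_{d\in K,\ \|d\|\le1}\big(-H_\lambda[d]\big)\in[0,+\infty],
\]

with \(\tau(f)=+\infty\) if \(\Lambda=\emptyset\). The *defect* \(\Gamma\in[0,+\infty]\) is the supremum of \(\tau(F)\) over all \(C^2\) objectives \(F\) that satisfy \(\nabla F(x^*)=\nabla f(x^*)\) and have a local minimizer over \(\Omega\) at \(x^*\).

So \(\Gamma\) is the best bound on the violation that follows from local optimality, and \(\Gamma=0\) when the constraints are qualified.

We use the classical *sufficient condition*, which needs no constraint qualification [7]. If \(\Lambda\neq\emptyset\) and for each \(d\in C\setminus\{0\}\) some \(\lambda\in\Lambda\) has \(H_\lambda[d]>0\), then \(x^*\) is a local minimizer.

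For comparison, \(x^*\) is an AKKT2 point if there are \(x^k\to x^*\), \(\lambda^k\in\Pi(A)\) and tangent multipliers \(\theta_k\ge0\) such that \(\nabla L(x^k,\lambda^k)\to0\) and

\[
\liminf_{k\to\infty}\lambda_{\min}\big(\nabla^2L(x^k,\lambda^k)+\theta_kJ_{E\cup A}(x^k)^TJ_{E\cup A}(x^k)\big)\ge0. \tag{2.1}
\]

**Example:** Take the constraint \(x_1x_2=0\) at \(x^*=0\). An objective minimized there has zero gradient and a Hessian with nonnegative diagonal. A multiplier cancels the off-diagonal entry, so the constraint is qualified. However, the rank is not constant, and Abadie's condition (equality of the tangent and linearized cones) fails, so there is no Lipschitzian error bound. For \(f(x)=-\|x\|^2\) the origin is a maximizer with \(\tau(f)=2\). It is still an AKKT2 point, with \(x^k=(1/k,1/k)\), \(\lambda^k=-2\) and \(\theta_k=2k^2\).

## 3 Main results

Since \(\Lambda\) may be unbounded, the infimum in Definition 2 need not be attained. We first show that, for qualified constraints, zero violation is enough.

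**Proposition 1.** If the constraints are qualified at \(x^*\) and \(\tau(f)=0\), then WSOC (in the strong case, SSOC) holds.

**Proof:** Suppose first that \(K=C\). By the sufficient condition, \(x^*\) is a local minimizer of \(f+\varepsilon\|\cdot-x^*\|^2\) for every \(\varepsilon>0\). Hence there is a nondecreasing function \(\rho\ge0\), with \(\rho(t)\to0=\rho(0)\) as \(t\to0\), such that

\[
f(x)\ge f(x^*)-\rho(\|x-x^*\|)\,\|x-x^*\|^2\quad\text{for all }x\in\Omega.
\]

Replacing \(\rho(t)\) by \(\int_1^2\rho(st)\,ds\), we may assume that \(\rho\) is continuous. Define \(\Phi\) by \(\Phi''=\rho\) and \(\Phi(0)=\Phi'(0)=0\). Then \(\Phi(3t)\ge 2t^2\rho(t)\). The function \(\omega(x)=\Phi(3\|x-x^*\|)\) is \(C^2\), and its value, gradient and Hessian vanish at \(x^*\). Thus \(x^*\) minimizes \(f+\omega\) over \(\Omega\), and Definition 1 gives the required multiplier. This settles the strong case, and also the weak case for objectives with \(C=S\).

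For the general weak case, let \(\Lambda_0=\{\zeta\in\Pi(A)\mid J(x^*)^T\zeta=0\}\). In the space of quadratic forms on \(S\), consider the convex cone

\[
\mathcal R=\Big\{Q\ \Big|\ Q+\sum_i\zeta_i\nabla^2c_i(x^*)\text{ is positive semidefinite on }S\text{ for some }\zeta\in\Lambda_0\Big\}.
\]

We extend forms on \(S\) to \(\mathbb R^n\) by orthogonal projection. For an objective \(F\) with a KKT point at \(x^*\), let \(W_F\) be the set of forms \(Q\) on \(S\) such that \(F+\frac12Q[\cdot-x^*]\) satisfies WSOC. The multiplier set of \(F\) is the sum of \(\Lambda_0\) and the convex hull of finitely many multipliers. Let \(-Q_1,\dots,-Q_r\) be the Hessians of the Lagrangian at these multipliers, restricted to \(S\). Then

\[
W_F=\operatorname{conv}\{Q_1,\dots,Q_r\}+\mathcal R. \tag{3.1}
\]

Take \(F=-\sum_{i\in A}c_i\), which has a KKT point at \(x^*\) with critical cone \(S\). If \(Q\) is in the closure of \(W_F\), then \(F+\frac12Q[\cdot-x^*]\) has zero violation, so \(Q\in W_F\) by the first paragraph. Hence this \(W_F\) is closed.

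Now let \(Q\) be in the closure of \(\mathcal R\). By (3.1) and the closedness of \(W_F\), for each \(i\) we can write

\[
Q_i+Q=\sum_jp_{ij}Q_j+R_i,
\]

where \(R_i\in\mathcal R\) and \((p_{ij})\) is a stochastic matrix. Average these equations with the weights of a stationary distribution \(\pi\) of that matrix. The terms in \(Q_1,\dots,Q_r\) cancel, leaving \(Q=\sum_i\pi_iR_i\in\mathcal R\).

Therefore \(\mathcal R\) is closed, and by (3.1) so is \(W_f\). Since \(\tau(f)=0\), we have \(\varepsilon\,\mathrm{Id}\in W_f\) for all \(\varepsilon>0\). Hence \(0\in W_f\), which is WSOC. □

For a symmetric matrix \(G\), put \(f_G=f+\frac12G[\cdot-x^*]\). When \(\Lambda\ne\emptyset\) and \(K\ne\{0\}\), define

\[
\sigma(G)=\sup_{\lambda\in\Lambda}\ \min_{d\in K,\ \|d\|=1}(H_\lambda+G)[d],\qquad
\nu(G)=\min_{d\in K,\ \|d\|=1}\big(\psi(d)+G[d]\big),
\]

where \(\psi(d)=\sup_{\lambda\in\Lambda}H_\lambda[d]\). The function \(\psi\) is lower semicontinuous and bounded below on the unit sphere, so the second minimum is attained. Note that \(\tau(f_G)=\max\{0,-\sigma(G)\}\).

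The value \(\sigma\) comes from a concave maximization, whereas \(\nu\) refers to an individual direction. The defect bounds their difference uniformly in \(G\).

**Proposition 2.** If \(\Lambda\ne\emptyset\) and \(K\ne\{0\}\), then \(\sigma(G)\le\nu(G)\le\sigma(G)+\Gamma\) for every symmetric \(G\).

**Proof:** The first inequality is weak duality. For the second, fix a real number \(\beta<\nu(G)\) and let \(P\) be the orthogonal projector onto \(U^\perp\). We claim that for some \(\theta>0\),

\[
\psi(d)+G[d]-\beta+\theta P[d]>0\quad\text{for all unit }d\in C.
\]

Otherwise, letting \(\theta\to\infty\) and passing to a limit gives a unit \(d\in C\cap U=K\) with \(\psi(d)+G[d]\le\beta\), a contradiction.

By the sufficient condition, \(x^*\) is a local minimizer of \(f_{G'}\) for \(G'=G-\beta\,\mathrm{Id}+\theta P\). Since \(P\) vanishes on \(K\), we obtain \(\beta-\sigma(G)\le\tau(f_{G'})\le\Gamma\). □

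The next proposition gives a short list of ways to turn a line, one of which brings it closer to any given direction. Set

\[
\kappa=1-\frac1{2n}.
\]

Given \(B=2^j\) and a unit vector \(z\), choose an orthonormal basis \(u_1,\dots,u_{n-1}\) of \(z^\perp\). Let \(\mathcal P_B(z)\) consist of \(z\) and the vectors

\[
\cos(2^{-l}\pi)\,z\pm\sin(2^{-l}\pi)\,u_i,\qquad 1\le i\le n-1,\quad 1\le l\le j+2.
\]

**Proposition 3.** For all unit vectors \(z\) and \(d\) there is \(z'\in\mathcal P_B(z)\) such that

\[
1-(d^Tz')^2\le\kappa\big(1-(d^Tz)^2\big)+B^{-2}.
\]

**Proof:** Let \(e=1-(d^Tz)^2\). We may assume that \(e>0\) and \(d^Tz\ge0\). Choose \(i\) such that \(b=d^Tu_i\) satisfies \(b^2\ge e/n\), and write \((d^Tz,b)=r(\cos\varphi,\sin\varphi)\) with \(0<r\le1\) and \(|\varphi|\le\pi/2\).

If \(|\varphi|<\pi/(4B)\), then \(e\le\kappa e+b^2/2\le\kappa e+B^{-2}\), so \(z'=z\) works.

Otherwise the list contains \(z'=\cos\varphi'\,z+\sin\varphi'\,u_i\) with \(\varphi'\) between \(\varphi/2\) and \(\varphi\). Then \(\sin^2(\varphi-\varphi')\le\sin^2(\varphi/2)\le\frac12\sin^2\varphi\), and so

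\[
1-(d^Tz')^2=e-b^2+r^2\sin^2(\varphi-\varphi')\le e-b^2/2\le\kappa e.\qquad\square
\]

We now state the method. **For the rest of this section, \(\nabla f\) is Lipschitz on \(\mathbb R^n\) with a known constant \(M>0\), and a nearest point of \(\Omega\) to any given point can be computed.**

Let \(T(y)\) be a projection of \(y-\nabla f(y)/M\) onto \(\Omega\). It minimizes over \(w\in\Omega\) the model \(f(y)+\nabla f(y)^T(w-y)+\frac M2\|w-y\|^2\), which lies between \(f(w)\) and \(f(w)+M\|w-y\|^2\). This gives the standard inequality

\[
f(T(y))\le f(w)+M\|w-y\|^2\quad\text{for all }y\in\mathbb R^n,\ w\in\Omega. \tag{3.2}
\]

At iteration \(k\), the following procedure computes a unit vector \(z(x,B,N)\) from a point \(x\), a power of two \(B\) and an integer \(N\ge0\). All maxima over \(D\) are computed with error at most \(1/(4B)\). The test for weakly active constraints in Step 1 is in the spirit of [20].

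**Direction procedure.**

1. Let \(\tilde A=\{i\notin E\mid c_i(x)\ge-1/(2B)\}\) and \(D=\{\lambda\in\Pi(\tilde A)\mid\|\lambda\|\le B\}\). In the weak case let \(\tilde I=\emptyset\). In the strong case let \(\tilde I\) consist of the \(i\in\tilde A\) for which the computed value of \(\max_{\lambda\in D}(\lambda_i-B\|\nabla L(x,\lambda)\|)\) is less than \(1/(2B)\).

2. Let \(\tilde J=J_{E\cup(\tilde A\setminus\tilde I)}(x)\), and let \(\tilde U\) be spanned by the eigenvectors of \(\tilde J^T\tilde J\) with eigenvalue at most \(1/(2B)^2\). Put \(\tilde K=\{d\in\tilde U\mid J_{\tilde I}(x)d\le0\}\). If \(2^{|\tilde I|}>k\) or \(\tilde K=\{0\}\), return the first coordinate vector. Otherwise, denote by \(\hat\sigma(G)\) the computed value of
\[
\max_{\lambda\in D}\Big\{\min_{d\in\tilde K,\ \|d\|=1}(\nabla^2L(x,\lambda)+G)[d]-B^2\|\nabla L(x,\lambda)\|\Big\}. \tag{3.3}
\]

3. Put \(G_l(z)=2M\kappa^{N-l}(\mathrm{Id}-zz^T)\), and let \(z_0\) be the first coordinate vector. For \(l=1,\dots,N\), let \(z_l\) minimize \(\hat\sigma(G_l(z))\) over \(z\in\mathcal P_B(z_{l-1})\). Return \(z_N\).

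**Algorithm 1.** Start from \(x^1\in\Omega\). At iteration \(k\ge1\), compute the points

\[
T\Big(x^k+\frac ik\,z(x^k,2^j,N)\Big)\quad\text{for all integers } |i|\le k,\ \ 1\le j\le k,\ \ 0\le N\le k.
\]

Let \(x^{k+1}\) be the one with the least value of \(f\), or any feasible point whose value is no larger.

To measure work, we count real arithmetic operations, square roots and symmetric eigendecompositions.

**Proposition 4.** Iteration \(k\) uses \(O(k^3)\) projections and evaluations of \(f\) and \(\nabla f\). It evaluates \(c\), \(J\) and the Hessians only at \(x^k\). The remaining work is polynomial in \(n\), \(q\), \(k\) and the logarithm of a bound on the derivatives at \(x^k\).

**Proof:** The iteration maximizes \(O((n+q)k^4)\) concave functions over sets \(D\). In the weak case these problems are semidefinite programs. In either case, the ellipsoid method reaches the required accuracy within the stated bound, provided that values and supergradients are available [6]. To obtain them, it suffices to minimize a quadratic form over the unit vectors of \(\tilde K\).

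We do this as in [13]. For each \(I'\subseteq\tilde I\) with \(\tilde U\cap\ker J_{I'}(x)\ne\{0\}\), compute one unit eigenvector for the least eigenvalue of the form on this subspace. Keep the vector or its negative if it lies in \(\tilde K\). This takes at most \(k\) eigenvalue problems, and nothing is kept if \(\tilde K=\{0\}\).

To see that a minimizer is kept when \(\tilde K\ne\{0\}\), take a minimizer \(d\) whose active set \(I'\) is maximal. It is a local minimizer of the Rayleigh quotient on the corresponding subspace, hence a least eigenvector there. If \(I'=\tilde I\), the whole subspace lies in \(\tilde K\), so the computed eigenvector is a minimizer. If \(I'\neq\tilde I\), the eigenvalue is simple, since otherwise rotating \(d\) towards \(-d\) in the eigenspace would activate another inequality. In that case the computed eigenvector is \(\pm d\). □

We next describe which values of \(B\) are large enough near a given point. Write \(\mathcal G=\{G\mid 0\preceq G\preceq2M\,\mathrm{Id}\}\).

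**Definition 3.** Suppose that \(0<\tau(f)<\infty\) at \(x^*\), and let \(\delta>0\). A power of two \(B\ge\max\{16,2M,1/\delta\}\) is a *condition bound* for \((x^*,\delta)\) if:

(i) \(\|J(x^*)\|\le B\), \(\|\nabla^2f(x^*)\|\le B\), and \(\|\sum_i\lambda_i\nabla^2c_i(x^*)\|\le B\|\lambda\|\) for all \(\lambda\);

(ii) inactive inequalities satisfy \(c_i(x^*)\le-1/B\), and the nonzero singular values of \(J_{E\cup(A\setminus I)}(x^*)\) are at least \(1/B\);

(iii) \(\operatorname{dist}(\lambda,\Lambda)\le B\|\nabla L(x^*,\lambda)\|\) for all \(\lambda\in\Pi(A)\);

(iv) for each \(G\in\mathcal G\), imposing \(\|\lambda\|\le B\) in the definition of \(\sigma(G)\) lowers it by at most \(\delta\);

(v) in the strong case, each \(i\in A\setminus I\) has some \(\lambda\in\Lambda\) with \(\|\lambda\|\le B\) and \(\lambda_i\ge1/B\), and some \(\bar d\in U\) with \(\|\bar d\|\le1\) satisfies \(\nabla c_i(x^*)^T\bar d\le-1/B\) for all \(i\in I\).

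A point \(x\) is *\(B\)-close* to \(x^*\) if each of \(c\), \(J\), \(\nabla f\), \(\nabla^2f\) and the linear map \(\lambda\mapsto\sum_i\lambda_i\nabla^2c_i\) changes by at most \(B^{-8}\) in norm between \(x^*\) and \(x\).

Every sufficiently large power of two is a condition bound. Item (iii) is Hoffman's bound [12] for the polyhedron \(\Lambda\), and (v) is strict complementarity for the linearized problem, which is a linear program. For (iv), note that \(\sigma(0)=-\tau(f)\) is finite, and that \(\sigma\) is a supremum of \(1\)-Lipschitz functions of \(G\). It therefore suffices to choose a \(\delta/3\)-optimal multiplier at each point of a finite \(\delta/3\)-net of \(\mathcal G\). By continuity, the \(B\)-close points form a neighborhood of \(x^*\).

**Proposition 5.** Let \(B\) be a condition bound for \((x^*,\delta)\), let \(x\) be \(B\)-close to \(x^*\), and let \(k\ge2^{|I|}\). Then the direction procedure reaches Step 3, and

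\[
\sigma(G)-2\delta\le\hat\sigma(G)\le\sigma(G)+\delta\quad\text{for all }G\in\mathcal G.
\]

**Proof:** Put \(\eta=B^{-8}\). By (ii), \(\tilde A=A\). For \(\lambda\in D\), the gradient and the Hessian of \(L(\cdot,\lambda)\) change by at most \(2B\eta\) between \(x^*\) and \(x\). In the strong case, the maximum in Step 1 is thus at most \(2B^2\eta\) for \(i\in I\), by (iii), and at least \(1/B-2B^2\eta\) for \(i\in A\setminus I\), by (v). Hence \(\tilde I=I\) in both cases.

By (ii) and Weyl's inequality, each singular value of \(\tilde J\) is either at most \(\eta\) or greater than \(1/(2B)\). For \(d\in U\) we have \(\|\tilde Jd\|\le\eta\|d\|\), so \(\operatorname{dist}(d,\tilde U)\le2B\eta\|d\|\). For \(d\in\tilde U\) we have \(\|J_{E\cup(A\setminus I)}(x^*)d\|\le2\eta\|d\|\), so \(\operatorname{dist}(d,U)\le2B\eta\|d\|\).

Let \(t=8B^3\eta\), and take \(\bar d=0\) in the weak case. For a unit \(d\in K\), let \(w\) be the projection of \(d+t\bar d\) onto \(\tilde U\). Then \(w\in\tilde K\), because

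\[
\nabla c_i(x)^Tw\le-t/B+4B^2\eta+2\eta\le0\quad\text{for }i\in I.
\]

For a unit \(d\in\tilde K\), let \(w\) be \(t\bar d\) plus the projection of \(d\) onto \(U\). Then \(w\in K\), because

\[
\nabla c_i(x^*)^Tw\le-t/B+2B^2\eta+\eta\le0\quad\text{for }i\in I.
\]

In both constructions \(\|w-d\|\le9B^3\eta<1\). Hence \(\tilde K\ne\{0\}\), and the sets of unit vectors of \(K\) and \(\tilde K\) are within Hausdorff distance \(18B^3\eta\).

Let \(\sigma^*(G)\) be the value of (3.3) with \((x^*,K)\) in place of \((x,\tilde K)\). Since \(\|H_\lambda+G\|\le2B^2\) for \(\lambda\in D\), the two exact values differ by at most

\[
72B^5\eta+2B\eta+2B^3\eta\le\frac1{2B}.
\]

Including the computation error, \(|\hat\sigma(G)-\sigma^*(G)|\le1/B\le\delta\).

Finally, (iv) gives \(\sigma^*(G)\ge\sigma(G)-\delta\). By (i) and (iii), each \(\lambda\in D\) has some \(\lambda'\in\Lambda\) with \(\|H_\lambda-H_{\lambda'}\|\le B^2\|\nabla L(x^*,\lambda)\|\), so \(\sigma^*(G)\le\sigma(G)\). □

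We can now show that one iteration leaves any saddle whose violation is large compared with the defect.

**Theorem 1.** Let \(x^*\) be a KKT point and \(N\ge0\) an integer such that

\[
\Delta:=\tau(f)-(N+2)\Gamma-2M\kappa^N>0.
\]

Put \(\delta=\Delta/(4N+1)\), let \(B\) be a condition bound for \((x^*,\delta)\), and define the *depth*

\[
\gamma=\inf_{G\in\mathcal G,\ \sigma(G)\le-\Gamma-\delta}\ \ \max_{w\in\Omega,\ \|w-x^*\|\le1}\big(f(x^*)-f_G(w)\big).
\]

Then \(0<\gamma<\infty\). Moreover, suppose that an iterate \(x^k\) of Algorithm 1 is \(B\)-close to \(x^*\), that \(\|x^k-x^*\|\le\min\{1,\gamma/(16M)\}\), and that

\[
k\ge\max\big\{N,\ \log_2B,\ 2^{|I|},\ 2\sqrt{M/\gamma}\big\}. \tag{3.4}
\]

Then \(f(x^{k+1})\le f(x^*)-\gamma/2\).

**Proof:** The infimum is over a compact set that contains \(G=0\), and the inner maximum is continuous in \(G\). This maximum is positive, since otherwise \(x^*\) would be a local minimizer of \(f_G\) with \(\tau(f_G)>\Gamma\). Hence \(0<\gamma<\infty\).

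By (3.4), iteration \(k\) computes \(z(x^k,B,N)\). Let \(z_0,\dots,z_N\) be the vectors of Step 3, and put \(\nu_l=\nu(G_l(z_l))\). All matrices \(G_l(z)\) lie in \(\mathcal G\), and each \(\nu_l\) is finite by Proposition 2. The same proposition gives

\[
\nu_0\le\nu(0)+2M\kappa^N\le-\tau(f)+\Gamma+2M\kappa^N.
\]

For \(l\ge1\), let \(d\) attain the minimum that defines \(\nu_{l-1}\). By Proposition 3, some \(z'\in\mathcal P_B(z_{l-1})\) satisfies

\[
G_l(z')[d]\le G_{l-1}(z_{l-1})[d]+2MB^{-2}.
\]

Hence \(\nu(G_l(z'))\le\nu_{l-1}+\delta\). By Propositions 2 and 5 and the choice of \(z_l\),

\[
\begin{aligned}
\nu_l&\le\hat\sigma(G_l(z_l))+\Gamma+2\delta\le\hat\sigma(G_l(z'))+\Gamma+2\delta\\
&\le\nu(G_l(z'))+\Gamma+3\delta\le\nu_{l-1}+\Gamma+4\delta.
\end{aligned}
\]

Write \(z=z_N\) and \(G=G_N(z)=2M(\mathrm{Id}-zz^T)\). Summing over \(l\),

\[
\sigma(G)\le\nu_N\le-\tau(f)+(N+1)\Gamma+2M\kappa^N+4N\delta=-\Gamma-\delta.
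\]

By the definition of \(\gamma\), there is then \(w\in\Omega\) with \(\|w-x^*\|\le1\) and

\[
f(w)+Ma^2\le f(x^*)-\gamma,
\]

where \(a\le1\) is the distance from \(w\) to the line \(x^*+\mathbb Rz\).

Choose an integer \(|i|\le k\) with \(|i/k-z^T(w-x^*)|\le1/k\), and put \(y=x^k+(i/k)z\). We have \(\|w-x^*-(i/k)z\|^2\le a^2+k^{-2}\le2\), and therefore

\[
\|w-y\|^2\le a^2+k^{-2}+4\|x^k-x^*\|\le a^2+\frac{\gamma}{2M}.
\]

Now (3.2) gives \(f(x^{k+1})\le f(T(y))\le f(x^*)-\gamma/2\). □

Write \(\ln^+t=\max\{0,\ln t\}\). When \(\Gamma=0\) and \(\tau(f)>0\), one may take \(N=\lceil2n\ln^+(4M/\tau(f))\rceil\). So the threshold (3.4) is linear in \(n\), apart from its dependence on the constants of the problem at \(x^*\). In contrast, searching a fixed net of directions would take a number of steps exponential in \(n\).

Our main result follows. Part (a) requires no constraint qualification.

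**Theorem 2.** Let \(f\) and \(c\) be \(C^2\), with \(\nabla f\) Lipschitz with constant \(M\). Let \(x^*\) be a limit point of a sequence generated by Algorithm 1, in either the weak or the strong case.

(a) If the defect \(\Gamma\) at \(x^*\) is finite, then \(x^*\) is a KKT point and

\[
\tau(f)\le\Big(4+2n\ln^+\frac{2M}{\Gamma}\Big)\Gamma, \tag{3.5}
\]

where the right-hand side is \(0\) when \(\Gamma=0\).

(b) If the constraints are qualified at \(x^*\), then \(x^*\) satisfies WSOC in the weak case and SSOC in the strong case.

**Proof:** The point \(x^*\) is feasible because \(\Omega\) is closed. Since \(T(x^k)\) is among the candidates at iteration \(k\), (3.2) gives

\[
f(x^{k+1})\le f(w)+M\|w-x^k\|^2\quad\text{for all }w\in\Omega.
\]

Taking \(w=x^k\) shows that \(f(x^k)\) is nonincreasing, so \(f(x^k)\ge f(x^*)\) for all \(k\). Passing to the limit along a subsequence, we see that \(x^*\) minimizes \(f+M\|\cdot-x^*\|^2\) over \(\Omega\). If \(\Gamma<\infty\), this objective has finite violation, so \(\Lambda\ne\emptyset\).

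If some \(N\) had \(\Delta>0\), Theorem 1 would give an iterate with value below \(f(x^*)\), which is impossible. Thus

\[
\tau(f)\le(N+2)\Gamma+2Me^{-N/(2n)}\quad\text{for all integers }N\ge0.
\]

For \(\Gamma>0\), take \(N=\lceil2n\ln^+(2M/\Gamma)\rceil\). For \(\Gamma=0\), let \(N\to\infty\). This proves (a). Qualified constraints have \(\Gamma=0\), so (b) follows from (a) and Proposition 1. □

## 4 Discussion

Projections are cheap for many degenerate sets, such as the one in the example of Section 2, but they can be hard to compute in general. The methods studied in [1, 2, 9, 14] do not need them. The next theorem shows that some help with feasibility is unavoidable if every constraint qualification is to be covered.

Let \(V\) be a matrix with \(n\) columns, entries in \(\{0,1\}\) and four ones in each row. Deciding whether \(Vs=0\) has a solution \(s\in\{-1,1\}^n\) is NP-complete. Indeed, a clause \(\{i,j,l\}\) of positive one-in-three satisfiability [19] can be written as \(s_i+s_j+s_l+s_n=0\), where \(s_n\) is an extra variable that equals \(1\) without loss of generality. Consider the following problem in \((x,u)\in\mathbb R^{n+1}\):

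\[
\begin{aligned}
\text{Minimize}\quad&-u^2,\\
\text{subject to}\quad&Vx=0,\qquad -1\le u\le1,\\
&x_i^2=u^8,\qquad -u^4\le x_i\le u^4\qquad(i=1,\dots,n).
\end{aligned}\tag{4.1}
\]

**Theorem 3.** Suppose that \(Vs=0\) has a solution in \(\{-1,1\}^n\). Then:

(a) At every feasible point of (4.1), Abadie's condition holds and the constraints are qualified, in both the weak and the strong sense.

(b) The origin is a KKT point with violation \(2\). In the weak case, Theorem 1 applies there with \(N\), \(B\) and \(1/\gamma\) polynomial in the size of \(V\).

(c) If \(0<\varepsilon\le1\), and \((x,u)\) has objective value at most \(-\varepsilon\) and violates no constraint by more than \(\varepsilon^4/8\), then \(s=\operatorname{sign}(x)\) solves \(Vs=0\).

Consequently, unless P = NP, no polynomial-time algorithm that is given only the data of these problems can always find such a point for some \(\varepsilon\).

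**Proof:** (a) The feasible set is the union of the curves \(\{(u^4s,u)\mid|u|\le1\}\) over all solutions \(s\). Near a feasible point with \(u\ne0\), it is described by the equations \(x_i^2=u^8\) and the bounds on \(u\) alone. This subsystem has linearly independent active gradients, so it satisfies Abadie's condition, and SSOC holds for it at local minimizers. Both properties pass to the full system, with zero multipliers for the other constraints.

At the origin, the linearized cone, the tangent cone and \(S\) all equal the \(u\)-axis. If the origin is a local minimizer of \(F\), restricting \(F\) to a feasible curve gives \(\partial_uF(0)=0\) and \(\partial_{uu}F(0)\ge0\). Multipliers for the constraints \(\pm x_i-u^4\le0\) cancel \(\nabla_xF(0)\), and all constraint Hessians at the origin vanish on the \(u\)-axis. Hence SSOC holds. In all cases SSOC implies WSOC.

(b) Here \(M=2\), \(\Gamma=0\) and \(\sigma(G)=G_{uu}-2\), which is attained at \(\lambda=0\). In particular the violation is \(2\). With \(N=3(n+1)\) we have \(1\le\Delta\le2\), so \(1/(4N+1)\le\delta\le1\). Items (ii) and (iii) of Definition 3 hold with constant \(1\), thanks to the constraints \(\pm x_i-u^4\le0\). The norms in (i) are polynomially bounded, so \(B\) can be taken polynomial. If \(G\in\mathcal G\) and \(\sigma(G)\le-\delta\), then for \(u\ge0\),

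\[
f_G(u^4s,u)\le-\delta u^2/2+4\sqrt n\,u^5+2nu^8.
\]

Taking \(u=\delta/(8\sqrt n)\) gives \(\gamma\ge\delta^3/(256n)\).

(c) Put \(\xi=x/u^4\). Since \(u^2\ge\varepsilon\), we have \(|\xi_i^2-1|\le1/8\) and \(\|V\xi\|_\infty\le1/8\). Thus \(\|\xi-s\|_\infty\le1/8\) and \(\|Vs\|_\infty\le5/8\). As \(Vs\) is an integer vector, it is zero.

For the last assertion, run the supposed algorithm on an arbitrary \(V\), stop it at its time bound, and test the sign vector of its output. This would decide an NP-complete problem in polynomial time. □

Projections do not by themselves make the search for descent easy. On the set \(\{x\mid x_1^2=\dots=x_n^2\}\), a projection of \(y\) is \((\|y\|_1/n)\operatorname{sign}(y)\), with \(\operatorname{sign}(0)=1\). Yet the objective \(\|Vx\|^2-\|x\|^2/(2n)\) has a feasible point better than the origin exactly when \(Vs=0\) has a solution in \(\{-1,1\}^n\). So in Theorem 1 a small defect has two roles: it ensures that a better point exists, and it makes a direction towards one computable. Similarly, a superpolynomial dependence on \(|I|\) is to be expected in the strong case, since testing SSOC on the nonnegative orthant includes testing copositivity [16].

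Our proofs use the projection only through the feasibility of \(T(y)\) and inequality (3.2), so other restoration devices can replace it. For instance, let \(p(c(y))\) be the Euclidean norm of the constraint violation at \(y\). Suppose that \(\nabla f\) and \(J\) are Lipschitz, and that for some \(\rho>0\) we have a map \(R:\mathbb R^n\to\Omega\) with \(f(R(y))\le f(y)+\rho\,p(c(y))\). Put \(M=\operatorname{Lip}(\nabla f)+\rho\operatorname{Lip}(J)\), and let \(y^+\) minimize the convex function

\[
w\mapsto f(y)+\nabla f(y)^T(w-y)+\rho\,p\big(c(y)+J(y)(w-y)\big)+\tfrac M2\|w-y\|^2.
\]

This function exceeds \(f(w)+\rho\,p(c(w))\) by an amount between \(0\) and \(M\|w-y\|^2\). Hence \(T(y)=R(y^+)\) satisfies (3.2), and Theorems 1 and 2 remain valid.

Finally, we return to the tangent multipliers. In [10, Proposition 6], WSOC is recovered from AKKT2 when \(\theta_k\|J_{E\cup A}(x^k)d\|^2\to0\) uniformly over unit vectors \(d\in S\). That paper asks when such sequences exist, and how an algorithm could produce them.

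Suppose that WSOC holds at \(x^*\) with multiplier \(\lambda\), and that \(x^k\to x^*\). Take \(\lambda^k=\lambda\) and \(\theta_k=(\|x^k-x^*\|+1/k)^{-1}\). The growth condition holds because \(\|J_{E\cup A}(x^k)d\|=O(\|x^k-x^*\|)\) for unit \(d\in S\). If (2.1) failed, then, since \(\theta_k\to\infty\), a limit of unit vectors witnessing the failure would lie in \(S\) and contradict WSOC. Hence, by Theorem 2, any subsequence of Algorithm 1 that converges to a point with qualified constraints admits dual and tangent sequences with the required growth. The algorithm itself produces only the primal sequence.

## 5 Concluding remarks

For objectives with a Lipschitz gradient, and given projections onto the feasible set, WSOC and SSOC can be guaranteed at limit points under every constraint qualification that makes them necessary. Without such access to the feasible set, leaving a saddle point is NP-hard even when the constraints are qualified everywhere. In this sense, what remains of the first gap described in [10] is the cost of restoring feasibility.

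Algorithm 1 is designed for analysis, and we make no claim about its practical efficiency. We do not know whether the factor \(n\ln^+(2M/\Gamma)\) in (3.5) can be reduced while keeping a polynomial bound on the work. It is also open whether Proposition 1, whose proof uses the polyhedrality of the multiplier set, extends to conic constraints.
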